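# The Sample Complexity of Asynchronous Q-Learning under Its Best Open-Loop Schedule, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study asynchronous Q-learning for discounted problems with $S$ nonterminal states, $A\ge2$ actions, rewards in $[0,1]$, and discount factor $1-1/H$. The update order, the stepsizes, and the use of outdated information are arbitrary, but are chosen independently of the samples. For large $H$ and $\epsilon\le1$, we show that the best such schedule needs $\min\{A^S,SAH\}\,H^3/\epsilon^2$ samples, up to logarithmic factors, to guarantee an expected maximum-norm error of $\epsilon$.

## 1 Introduction

Tsitsiklis [T] proved that Q-learning converges in a very permissive model. State–action pairs may be updated in any order, each with its own stepsizes, and an update may read old values of the other components. At the end of that paper he observed that Q-learning uses each sample only once, and asked whether a method that estimates the transition probabilities, as in [MA], is provably faster. We ask how fast Q-learning can be made by exploiting the freedom in his model.

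Consider a problem with $S$ nonterminal states, $A\ge2$ actions, rewards in $[0,1]$, and discount factor $1-1/H$. In this introduction, $H$ is large, $\epsilon\le1$, and logarithmic factors are ignored. Solving the estimated model gives accuracy $\epsilon$ with $SAH^3/\epsilon^2$ samples, which is optimal [AMK]. The same order is attained if variance reduction is added to the Q-learning update [Wa].

The closest earlier work is that of Li, Cai, Chen, Wei and Chi [LCC]. They showed that $SAH^4/\epsilon^2$ samples suffice for synchronous Q-learning. They also gave a four-state example on which the fourth power is needed if the stepsizes are constant or rescaled linear, and an asynchronous version for constant stepsizes. The recent treatments [CCF, P] state the lower bound under the same stepsize restrictions. Periodically refreshed targets, which are one form of outdated information, are analyzed in [KS, WAW, X]. We know of no lower bound of order $H^4$ that covers arbitrary update orders and delays.

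Call a schedule *open-loop* if it is chosen without looking at the samples. We show that, for expected error $\epsilon$ on every problem, the best open-loop schedule needs

$$\min\{A^S,\ SAH\}\,\frac{H^3}{\epsilon^2}$$

samples. The first term is the number of policies, and the second is the number of state–action pairs times the horizon.

This has two consequences. Once $S$ exceeds a multiple of $\log H$, every open-loop schedule loses a factor of $H$ against the model-based method, even if its iterates are averaged. On the other hand, no class of problems of fixed size can exhibit this loss. For fixed $S$ and $A$, a suitable order of updates gives the rate $H^3/\epsilon^2$ with the unmodified update rule. To obtain the right dependence on the number of policies, our schedule uses outdated information deliberately.

The lower bound rests on a conflict between two kinds of problems. When only one policy is good, many samples must be devoted to evaluating it. If there are too many policies for each to have its own samples, then samples are shared, and the maximum in the update often compares two recently computed values. When all policies are equally good, each such comparison adds bias.

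Several ingredients are borrowed. The bias caused by maximization was identified in [TS] and quantified in [LCC]. Our backward walk is a version of the action-replay process of [WD]. The replacement of a mixture of policies by a Markov rule is due to [DS]. The variance estimate in the upper bound adapts the total variance argument of [AMK].

Section 2 gives the model and the main results. Section 3 develops two lemmas for the lower bound. The three theorems are proved in Sections 4, 5, and 6. Section 7 combines them with known bounds, and Section 8 lists some open questions.

## 2 Model and Assumptions

The states are $0,1,\dots,S$ and the actions are $1,\dots,A$, where $S\ge1$ and $A\ge2$. State 0 is absorbing and pays nothing, and its Q-factors are held at zero. At a state $i\ge1$, action $u$ pays a reward $r_{iu}\in[0,1]$ and leads to $j$ with probability $p_{ij}(u)$. The discount factor is $\beta=1-1/H$, with $H\ge4$. We maximize rewards; a change of sign gives the cost convention of [T].

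A policy $\sigma$ assigns an action to each nonterminal state. Its values and Q-factors are $V^\sigma$ and $Q^\sigma$, and the optimal ones are $V^*$ and $Q^*$.

At iteration $t$, some pairs are selected. For each selected pair $(i,u)$, a fresh successor $s$ is drawn from $p_{i\cdot}(u)$, and

$$Q_{iu}(t+1)=(1-\alpha_{iu}(t))Q_{iu}(t)+\alpha_{iu}(t)\Big[r_{iu}+\beta\max_vQ_{sv}\big(\tau^{iu}_{sv}(t)\big)\Big].\tag{1}$$

Here $\alpha_{iu}(t)\in[0,1]$ and $0\le\tau^{iu}_{sv}(t)\le t$. The bracketed expression is the *target*. Other components do not change. Each application of Eq. (1) counts as one sample.

**Assumption 1** *The components of $Q(0)$ lie in $[0,H]$. The algorithm stops after at most $N$ samples, where $N$ is deterministic. Each output $\hat Q_{iu}$ is a convex combination of the iterates $Q_{iu}(t)$.*

All iterates then lie in $[0,H]$. A *schedule* consists of $Q(0)$, the selected pairs, the stepsizes, the times $\tau^{iu}_{jv}(t)$, and the output weights.

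**Assumption 2** *The schedule is open-loop. It may depend on $S,A,H$, on the desired accuracy, and on independent randomization, but not otherwise on the problem or on the samples.*

Assumption 2 allows synchronous, cyclic, and independently randomized orders, stepsizes based on update counts, and periodically refreshed targets. It excludes following a simulated trajectory.

A schedule is *$\epsilon$-accurate* if $E\|\hat Q-Q^*\|_\infty\le\epsilon$ for every problem with the given $S,A,H$. Throughout, $0<\epsilon\le1$, and $c,C$ are positive absolute constants that may change from line to line.

**Theorem 1** *There is an absolute constant $H_0$ such that, for $H\ge H_0$, every $\epsilon$-accurate schedule satisfying Assumptions 1 and 2 has*

$$N\ge\frac{c}{\log^7(AH)}\,\min\{A^S,SAH\}\,\frac{H^3}{\epsilon^2}.$$

**Theorem 2** *There are deterministic $\epsilon$-accurate open-loop schedules that start at zero, use one constant stepsize, output the last iterate, and satisfy, respectively:*

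*a) $N\le CS^4A^SH^3\epsilon^{-2}\log^2(SAH/\epsilon)$;*

*b) $N\le CS^3A^{3S}H^3\epsilon^{-2}\log^2(SAH/\epsilon)$, with no outdated information, that is, with $\tau^{iu}_{jv}(t)=t$.*

The last result shows that Assumption 2 cannot be removed from Theorem 1.

**Theorem 3** *If the selected pairs may depend on earlier samples, there is an $\epsilon$-accurate schedule satisfying Assumption 1 with $N\le CSAH^3\epsilon^{-2}\log^2(SAH/\epsilon)$.*

## 3 Preliminaries

Fix a deterministic schedule and an integer $1\le m\le S$. Arrange the states $1,\dots,m$ in a ring, with 1 following $m$. Put

$$\gamma=\beta^2\ge\tfrac12,\qquad h=\frac1{1-\gamma}\in[H/2,H].$$

A *menu* $U$ is a set of pairs at ring states that contains at least one pair at each of them. In the problem $M_U$, a pair in $U$ pays 1 and leads to the next ring state with probability $\beta$, and otherwise to state 0. Every other pair pays 0 and leads to state 0. Thus $Q^*_{iu}=h$ on $U$. We write $\operatorname{err}(M)$ for the expected maximum-norm error on a problem $M$.

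Updates outside the ring do not affect the ring. Number the updates at ring states chronologically as $1,\dots,T$, breaking ties arbitrarily. In this section and the next, $t$ and $k$ refer to this numbering.

Let $(i_t,u_t)$ be the pair updated at $t$, and let $j_t$ be the ring state following $i_t$. Let $Q^{tv}$ be the possibly outdated value of the pair $(j_t,v)$ available to update $t$, and put $V_t=\max_vQ^{tv}$. To include the output, put $j_{T+1}=1$ and $Q^{T+1,v}=\hat Q_{1v}$.

Let $\xi_1,\dots,\xi_T$ be independent Bernoulli variables with mean $\beta$. If $(i_t,u_t)\in U$, the target of update $t$ is $Y_t=1+\beta\xi_tV_t$, and otherwise it is zero. Note that $V_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. Unrolling Eq. (1) gives

$$Q^{tv}=w_{tv}(0)Q_{j_tv}(0)+\sum_{k=1}^{t-1}w_{tv}(k)Y_k.\tag{2}$$

Here $w_{tv}$ is a probability distribution determined by the schedule alone. It is supported on 0 and on the earlier updates of $(j_t,v)$.

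A *rule* $\pi$ assigns a distribution $\pi_t$ on actions to each $t\le T+1$. It defines a walk that runs backward through the updates. A *move* from $t$ draws $v$ from $\pi_t$ and then $k$ from $w_{tv}$. If $k=0$, the walk ends and is called *exhausted*. Otherwise it *visits* $k$. It is then killed with probability $1-\gamma$, and makes a move from $k$ with probability $\gamma$. The walk begins with a move from $T+1$.

For $1\le t,k\le T$, let $K(t,k)=\gamma\sum_v\pi_t(v)w_{tv}(k)$. Restricting $w_{tv}$ to $\{1,\dots,T\}$, define the row vectors

$$\nu_{tv}=w_{tv}(I-K)^{-1},\qquad\nu_t=\sum_v\pi_t(v)\nu_{tv},\qquad\mu=\nu_{T+1}.\tag{3}$$

Thus $\nu_{tv}(k)$ is the probability of visiting $k$ after a move from $t$ with action $v$, and $\mu(k)$ is the probability that the walk visits $k$.

Write $|\nu|$ for the sum of the entries of $\nu$. Let $\phi_t$ be the probability of eventual exhaustion, given a move from $t$. Each visit kills the walk with probability $1/h$, so $|\nu_t|=h(1-\phi_t)$.

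Suppose that $\pi$ is *compatible* with $U$, meaning that $\pi_t(v)>0$ only if $(j_t,v)\in U$. For the run on $M_U$, define

$$G_t=V_t-\sum_v\pi_t(v)Q^{tv}\ge0,\qquad\zeta_t=\beta V_t(\xi_t-\beta),\qquad g_t=E[G_t]+\mathbf 1\{\phi_t>\tfrac12\}.$$

**Lemma 1** *a) If $(j_t,v)\in U$, there is a deterministic $b_{tv}\ge|\nu_{tv}|$ such that*

$$Q^{tv}=b_{tv}+\sum_k\nu_{tv}(k)(\gamma G_k+\zeta_k).\tag{4}$$

*In particular, $E[V_t]\ge h(1-\phi_t)$ for every $t$.*

*b) If $|\mu|\ge h-\bar\epsilon$ and $\operatorname{err}(M_U)\le\bar\epsilon$, then $\sum_k\mu(k)g_k\le8\bar\epsilon$.*

**Proof:** For an update $k$ of a pair in $U$,

$$Y_k=1+\gamma\sum_v\pi_k(v)Q^{kv}+\gamma G_k+\zeta_k.$$

By Eq. (2), this has the form $Y_k=(KY)_k+b_k+\gamma G_k+\zeta_k$, with deterministic $b_k\ge1$. By compatibility, $KY$ involves only updates of pairs in $U$. Solving this triangular system and substituting in Eq. (2) gives Eq. (4). Since $E[\zeta_k]=0$ and $G_k\ge0$, we obtain $E[V_t]\ge|\nu_t|$.

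For (b), average Eq. (4) at $t=T+1$ over $\pi_{T+1}$ and take expectations. This gives

$$h+\bar\epsilon\ge|\mu|+\gamma\sum_k\mu(k)E[G_k],$$

so the last sum is at most $4\bar\epsilon$.

The walk is exhausted with probability at most $\bar\epsilon/h$. After a visit to some $k$ with $\phi_k>1/2$, it is exhausted with probability at least $\gamma/2\ge1/4$. Hence it visits such a position with probability at most $4\bar\epsilon/h$. From then on it makes at most $h$ visits in expectation, including that one. The indicator terms therefore contribute at most $4\bar\epsilon$. **q.e.d.**

In Eq. (4), the terms $G_k$ depend on earlier noise and might cancel it. The next lemma limits such cancellation.

**Lemma 2** *Let $W\subset\{1,\dots,T\}$ be an interval, and let*

$$D=R+\sum_{k\in W}\Delta_k(\gamma G_k+\zeta_k),$$

*where the $\Delta_k$ are deterministic and $R$ depends only on the $\xi_k$ that precede $W$. If $a_k\in[0,1]$ are deterministic and $\sum_{k\in W}a_k\le\Lambda$, then*

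$$\sum_{k\in W}a_k|\Delta_k|\le C\big(1+\sqrt{\Lambda/H}\big)\Big(E|D|+\sum_{k\in W}|\Delta_k|g_k\Big).$$

**Proof:** We may assume $\Lambda>0$. Put

$$s_k=a_k\operatorname{sgn}\Delta_k,\qquad X=\sum_{k\in W}s_k(\xi_k-\beta),\qquad\kappa=1+\sqrt{8\Lambda/H}.$$

Let $\psi(x)$ be $x/\kappa$ truncated to $[-1,1]$, and let $Z=\psi(X)-E[\psi(X)]$. Then $|Z|\le2$ and $E[ZR]=0$.

Let $X_k$ be $X$ with its $k$th term removed. The pair $(V_k,X_k)$ is independent of $\xi_k$. Averaging over $\xi_k$ gives

$$E[Z\zeta_k]=\frac\gamma H\,E\Big[V_k\big(\psi(X_k+s_k(1-\beta))-\psi(X_k-s_k\beta)\big)\Big].$$

Since $\psi$ is nondecreasing and $V_k\ge0$,

$$\Delta_kE[Z\zeta_k]\ge\frac{\gamma a_k|\Delta_k|}{H\kappa}\,E\big[V_k\mathbf 1\{|X_k|\le\kappa-1\}\big]\ge0.$$

The variance of $X_k$ is at most $\Lambda/H$, so $\Pr(|X_k|>\kappa-1)\le1/8$. If $\phi_k\le1/2$, Lemma 1 gives $E[V_k]\ge H/4$. Since $V_k\le H$, the last expectation is then at least $H/8$. Consequently,

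$$\frac1{16\kappa}\sum_{k\in W:\ \phi_k\le1/2}a_k|\Delta_k|\le\sum_{k\in W}\Delta_kE[Z\zeta_k]\le2E|D|+2\sum_{k\in W}|\Delta_k|E[G_k].$$

For the remaining $k$ we have $a_k\le1\le g_k$, and the result follows. **q.e.d.**

## 4 Proof of Theorem 1

Let $m=\min\{S,1+\lceil\log_2H\rceil\}$. Form the ring from the $m$ states with the fewest expected updates, so that $E[T]\le mN/S$.

In this section, $\sigma$ ranges over the $A^m$ policies on the ring. Let $M_\sigma$ be the problem with menu $\{(i,\sigma(i))\}$, and let $M^0_\sigma$ be the same problem with all rewards zero. Let $M_{\rm all}$ be the problem whose menu contains all ring pairs.

Condition on the schedule and put $\bar\epsilon=18\epsilon$. By Markov's inequality, some realization of the schedule satisfies

$$T\le\frac{3mN}S,\qquad\operatorname{err}(M_{\rm all})+A^{-m}\sum_\sigma\big(\operatorname{err}(M_\sigma)+\operatorname{err}(M^0_\sigma)\big)\le\frac{\bar\epsilon}2.\tag{5}$$

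Fix this realization. Let $\Sigma$ be the set of policies with $\operatorname{err}(M_\sigma)+\operatorname{err}(M_\sigma^0)\le\bar\epsilon$. Then $|\Sigma|\ge A^m/2$.

The *$\sigma$-walk* is the walk that always uses action $\sigma(j_t)$ at $t$. Denote its visit probabilities by $\mu_\sigma$. We first show that this walk is long, and that it cannot concentrate on a small set of samples.

**Lemma 3** *For $\sigma\in\Sigma$, we have $|\mu_\sigma|\ge h-\bar\epsilon$. Moreover, for every $a\in[0,1]^T$,*

$$\sum_ka_k\mu_\sigma(k)\le C\bar\epsilon\big(1+\sqrt{|a|/H}\big).\tag{6}$$

**Proof:** Run $M_\sigma$ and $M_\sigma^0$ with the same $\xi_t$, and use a prefix $d$ for the difference between the runs. All differences are nonnegative, and they vanish for pairs outside the menu. Hence $dV_t\le dQ^{t,\sigma(j_t)}$. For updates in the menu, this gives $E[dY_t]\le1+(K\,E[dY])_t$, where $K$ is the kernel of the $\sigma$-walk. It follows that $E[d\hat Q_{1\sigma(1)}]\le|\mu_\sigma|$. The two true Q-factors are $h$ and 0, so this expectation is at least $h-\bar\epsilon$.

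Now apply Lemma 2 to the run on $M_\sigma$, with $W=\{1,\dots,T\}$, $D=\hat Q_{1\sigma(1)}-h$, and $\Delta=\mu_\sigma$. Equation (4) gives the required form of $D$, and Lemma 1(b) yields Eq. (6). **q.e.d.**

The $\sigma$-walk visits only updates of pairs $(i,\sigma(i))$. The number of such updates averages $T/A$ over all policies, and hence at most $2T/A$ over $\Sigma$. For large $H$, Lemma 3 therefore gives

$$T\ge AH/8.\tag{7}$$

We next merge the walks. With the convention $\mu_\sigma(T+1)=1$, define

$$\pi_t(v)=\frac{\sum_{\sigma\in\Sigma}\mu_\sigma(t)\mathbf 1\{\sigma(j_t)=v\}}{\sum_{\sigma\in\Sigma}\mu_\sigma(t)},$$

choosing $\pi_t$ arbitrarily if the denominator vanishes. We have

$$\mu_\sigma(k)=w_{T+1,\sigma(1)}(k)+\gamma\sum_{k<t\le T}\mu_\sigma(t)w_{t,\sigma(j_t)}(k).$$

Averaging this identity and using backward induction on $k$, we see that the visit probabilities $\mu$ of the $\pi$-walk are the average of the $\mu_\sigma$ over $\Sigma$. The same is then true of the probability of each move $(t,v,k)$. In particular, $|\mu|\ge h-\bar\epsilon$.

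From now on, $K,\nu,G,g$ refer to this rule and to the run on $M_{\rm all}$. Lemma 1(b) gives

$$\sum_k\mu(k)g_k\le8\bar\epsilon.\tag{8}$$

Define

$$\rho=\sum_{t\le T}\mu(t)\big(1-\max_v\pi_t(v)\big).$$

The next two lemmas show that many samples are needed whether $\rho$ is small or large.

**Lemma 4** *We have $h-\bar\epsilon-m(\rho+1)\le C\bar\epsilon\big(1+\sqrt{T/(A^mH)}\big)$.*

**Proof:** Let $v^*(t)$ maximize $\pi_t$. Say that a position $t\ge1$ *agrees* with $\sigma$ if $v^*(t)=\sigma(j_t)$.

Starting at $t\le T$, run the walk that always uses $v^*$, without killing. Let $a_\sigma(t)$ be the probability that its first $m$ positions, including $t$, are nonzero and agree with $\sigma$. These positions specify an action at every ring state. The events for different $\sigma$ are therefore disjoint, and $\sum_\sigma|a_\sigma|\le T$.

Call a visit of the $\sigma$-walk *regular* if it is the first of $m$ consecutive visits that all agree with $\sigma$. Given a visit to $t$, this has probability $\gamma^{m-1}a_\sigma(t)\le a_\sigma(t)$. On a path with $n$ visits that disagree with $\sigma$, at most $m(n+1)$ visits are not regular. By the definition of $\pi$, the expectation of $n$, averaged over $\Sigma$, is $\rho$. Thus

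$$h-\bar\epsilon-m(\rho+1)\le\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\sum_{t\le T}a_\sigma(t)\mu_\sigma(t).$$

Apply Eq. (6), the concavity of the square root, and $|\Sigma|\ge A^m/2$. **q.e.d.**

**Lemma 5** *If $\rho\ge32$, then $\rho\le C\bar\epsilon\log(AH)\big(1+\sqrt{T/(AH\rho)}\big)$.*

**Proof:** We count moves at which two different actions both have recently computed values, and then charge those moves to Eq. (8).

*Step 1: counting the moves.* For each ring pair $(j,v)$, define

$$a^{jv}_k=\tfrac12\mathbf 1\{(i_k,u_k)=(j,v)\}+\tfrac12\mathbf 1\{j_k=j\}\pi_k(v).$$

For fixed $k$, these numbers sum to 1. Define the *length* of a move $(t,v,k)$ with $k\ge1$ to be

$$\sum_{l=k}^{t-1}\big(a_l^{j_tv}+1/A\big).$$

Successive moves cover disjoint intervals. The total length of a $\sigma$-walk is therefore at most $\sum_l\sum_ja_l^{j\sigma(j)}+T/A$. Averaging over $\Sigma$ shows that the expected total length of the $\pi$-walk is at most $3T/A$.

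Put $\Lambda=96T/(A\rho)$. Let $k(t,v)$ be the largest $k\ge0$ with $w_{tv}([k,t))\ge1/2$. Then

$$w_{tv}([0,k(t,v)])>\tfrac12.\tag{9}$$

Call $(t,v)$ *short* if $k(t,v)\ge1$ and the move $(t,v,k(t,v))$ has length at most $\Lambda$. If $(t,v)$ is not short, then by Eq. (9) a move using it has probability above $1/2$ of exhausting the walk or having length above $\Lambda$. The expected number of moves whose $(t,v)$ is not short is thus at most

$$2\Big(1+\frac{3T}{A\Lambda}\Big)\le\frac\rho8.$$

At each move from $t\le T$, draw a second action $v'$ from $\pi_t$, independently of everything else. It does not affect the walk. Call the move *contested* if $v\ne v'$ and both $(t,v)$ and $(t,v')$ are short. Since $\Pr(v\ne v')\ge1-\max_v\pi_t(v)$, the expected number of contested moves is at least

$$\gamma\rho-2\cdot\rho/8\ge\rho/4.\tag{10}$$

*Step 2: one contested move.* For a contested triple $(t,v,v')$, put

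$$d=t-\max\{k(t,v),k(t,v')\},\qquad W=[t-d,t).$$

Then $1\le d\le A\Lambda$. The triple has *class* $n$ if $2^n\le d<2^{n+1}$. These definitions are symmetric in $v,v'$. With $\kappa_n=1+\sqrt{\min\{2^{n+1},\Lambda\}/H}$, we claim that

$$1\le C\kappa_n\Big(E|Q^{tv}-Q^{tv'}|+\sum_{k\in W}\big(\nu_{tv}(k)+\nu_{tv'}(k)\big)g_k\Big).\tag{11}$$

By symmetry, assume $k(t,v)\ge k(t,v')$. Let $B$ be the set of updates of $(j_t,v)$ in $W$. Then $w_{tv}(B)\ge1/2$ and $w_{tv'}(B)=0$.

Put $\Delta=\nu_{tv}-\nu_{tv'}$. By Eq. (3), $\Delta(I-K)=w_{tv}-w_{tv'}$. Also, $\Delta_l=0$ for $l\ge t$, and $K(l,B)=0$ for $l$ preceding $W$. Finally, $K(l,B)\le\mathbf 1\{j_l=j_t\}\pi_l(v)$. Summing the identity over $B$ gives

$$\tfrac12\le\sum_{l\in B}\Delta_l-\sum_{l\in W}\Delta_lK(l,B)\le2\sum_{l\in W}a_l^{j_tv}|\Delta_l|.$$

Since $(t,v)$ is short, $\sum_{l\in W}a_l^{j_tv}\le\min\{d,\Lambda\}$. By Eq. (4), Lemma 2 applies to $D=Q^{tv}-Q^{tv'}$, and Eq. (11) follows.

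*Step 3: summing over a class.* Fix $n$ and divide $\{1,\dots,T\}$ into consecutive blocks of size $2^n$, the last possibly shorter. Call a move *leading* if it is the walk's first class-$n$ move from its block. By Eq. (9), each class-$n$ move leaves its block forever with conditional probability above $1/2$. The expected number of class-$n$ moves is therefore at most twice the expected number $f_n$ of leading moves.

Let $\theta_t\le\mu(t)$ be the probability that the walk moves from $t$ with no earlier class-$n$ move from the same block. Multiply Eq. (11) by $\theta_t\pi_t(v)\pi_t(v')$ and sum over class-$n$ triples. The left side becomes $f_n$. For the first term on the right, use

$$\sum_{v,v'}\pi_t(v)\pi_t(v')|Q^{tv}-Q^{tv'}|\le2G_t.$$

Thus that term contributes at most $2\sum_t\mu(t)g_t$.

The terms containing $\nu_{tv}$ and $\nu_{tv'}$ contribute equally, by symmetry. By the Markov property, each contribution is the expected sum, over leading moves, of $g_k$ over the subsequent visits $k$ in that move's interval $W$. A position $k$ belongs to the intervals of at most three leading moves, because $(k,k+2^{n+1})$ meets at most three blocks. Each contribution is therefore at most $3\sum_k\mu(k)g_k$. Equation (8) now gives $f_n\le C\kappa_n\bar\epsilon$.

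*Step 4: summing over classes.* We have $0\le n\le\log_2(A\Lambda)$. For the classes with $2^{n+1}\le\Lambda$, the square roots in $\kappa_n$ form a geometric series. There are at most $2+\log_2A$ other classes. Also, $\log_2(A\Lambda)\le\log_2(AH)+2\sqrt{\Lambda/H}$. Hence

$$\sum_n\kappa_n\le C\log(AH)\big(1+\sqrt{\Lambda/H}\big).$$

By Eq. (10), $\rho/4\le2\sum_nf_n$, and the lemma follows. **q.e.d.**

We can now finish the proof of the theorem. Recall that $\bar\epsilon\le18$ and $m\le2+\log_2H$. Suppose that $T\le c_1A^mH^3/\bar\epsilon^2$, for a sufficiently small absolute constant $c_1$. For large $H$, Lemma 4 gives $m(\rho+1)\ge H/4$, and hence $\rho\ge H/(8m)\ge32$.

Lemma 5 then shows that either $\rho\le C\bar\epsilon\log(AH)$ or $\rho^3\le C\bar\epsilon^2\log^2(AH)\,T/(AH)$. By Eq. (7), both alternatives imply

$$\rho^3\le C\bar\epsilon^2\log^3(AH)\,\frac T{AH}.$$

Whether or not the supposition holds, we conclude that

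$$T\ge\frac c{\log^6(AH)}\min\{A^m,AH\}\frac{H^3}{\epsilon^2}.$$

Either $m=S$ or $A^m\ge AH$. In both cases, $S\min\{A^m,AH\}\ge\min\{A^S,SAH\}$. Since $N\ge ST/(3m)$ by Eq. (5), the theorem is proved.

## 5 Proof of Theorem 2

Our schedules consist of *phases*. In a phase for a policy $\sigma$, the pairs $(i,\sigma(i))$, $i=1,\dots,S$, are updated at every iteration with stepsize $\alpha$, and no others are updated. The current values of these pairs are used in the targets. For every other pair, a fixed earlier value is used.

Let $z_j$ be the largest of these fixed values at state $j$. Let $x_i(n)$ be the value of $(i,\sigma(i))$ after $n$ iterations of the phase. Let $r$ and $P$ be the reward vector and substochastic transition matrix of $\sigma$ on the nonterminal states. The phase is a noisy iteration for

$$x^*=r+\beta P\max\{z,x^*\},\tag{12}$$

where the maximum is componentwise. The right side is a monotone contraction, so there is a unique solution, and it lies in $[0,H]^S$.

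Equation (12) describes an optimal stopping problem. In such a problem the maximum affects when a trajectory ends, but not where it goes. This is why the third power of $H$ suffices.

**Lemma 6** *Let $\eta,\delta\in(0,1]$ and $L=C_0\log(SH/(\eta\delta))$, where $C_0$ is a sufficiently large absolute constant. Put*

$$\alpha=\frac{\eta^2}{64H^2L},\qquad n_0=\Big\lceil\frac H\alpha\log\frac{2H}\eta\Big\rceil.$$

*For any $z,x(0)\in[0,H]^S$, we have $\|x(n_0)-x^*\|_\infty\le2\eta$ with probability at least $1-\delta$.*

**Proof:** Write

$$x(n+1)=(1-\alpha)x(n)+\alpha\big(r+\zeta(n)+\beta P\max\{z,x(n)\}\big).\tag{13}$$

The noise $\zeta_i(n)$ has conditional mean zero and $|\zeta_i(n)|\le H$. Let $v_i(n)$ be its conditional variance. Put $e(n)=\|x(n)-x^*\|_\infty$ and $\lambda=1-\alpha/H$.

Consider an auxiliary chain $X_0=i,X_1,\dots$, independent of the samples. From a state $j$, it waits with probability $1-\alpha$, jumps to $j'$ with probability $\alpha\beta P_{jj'}$, and is otherwise killed. Its kernel $J=(1-\alpha)I+\alpha\beta P$ has row sums at most $\lambda$. We write $E_X$ for expectation over this chain alone.

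For fixed noise, Eq. (13) says that $x_i(n)$ is the value of an $n$-step stopping problem. The reward at step $l$ is $\alpha(r_{X_l}+\zeta_{X_l}(n-1-l))$. After a jump, one may stop and receive $z$. The terminal reward is $x(0)$. The value becomes $x_i^*$ if the noise is removed and the terminal reward is changed to $x^*$. Comparing the two problems under each stopping rule gives

$$|x_i(n)-x_i^*|\le H\lambda^n+E_X\max_{1\le b\le n}|M_b|,\qquad M_b=\alpha\sum_{l<b}\zeta_{X_l}(n-1-l),\tag{14}$$

where terms after killing are zero.

Let $\Gamma=\alpha^2\sum_{l<n}v_{X_l}(n-1-l)$ and $\theta=\eta/(32\alpha H^2)$. For a fixed path and fixed $b$, the terms of $M_b$, read in reverse order, are martingale differences. We have $\theta\alpha H\le1$, and $\exp(y)\le1+y+y^2$ for $|y|\le1$. Successive conditioning therefore gives

$$E\exp(\pm\theta M_b-\theta^2\Gamma)\le1.$$

Average over paths, and sum over both signs, all $i$, and all $b\le n\le n_0$. By Markov's inequality, the total is at most $2Sn_0^2/\delta$ with probability at least $1-\delta$. For large $C_0$, this bound is at most $\exp(L)$. On this event, Jensen's inequality gives, for every $i$ and $n\le n_0$,

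$$E_X\max_b|M_b|\le\theta E_X\Gamma+L/\theta=\theta E_X\Gamma+\eta/2.\tag{15}$$

It remains to bound $E_X\Gamma$. Let $y=\max\{z,x^*\}$ and $v^*=\beta^2P(y^2)-(\beta Py)^2$, with squares taken componentwise. Then $v_i(n)\le2v_i^*+2e(n)^2$. Since $0\le\beta Py\le y\le H$, we have $y^2-(\beta Py)^2\le2H(y-\beta Py)$. Hence

$$v^*\le(I-\beta P)(2Hy-y^2).$$

Because $\alpha\sum_{l\ge0}J^l=(I-\beta P)^{-1}$, every component of $\alpha\sum_lJ^lv^*$ is at most $H^2$.

We prove by induction that $e(n)\le2H\lambda^n+\eta$ on the event above. This holds at $n=0$. If it holds before $n$, then

$$E_X\Gamma\le2\alpha H^2+2\alpha^2\sum_{l<n}\lambda^l\big(8H^2\lambda^{2(n-1-l)}+2\eta^2\big)\le\alpha H^2(3+32H\lambda^n).$$

Equations (14) and (15) give $e(n)\le(1+\eta)H\lambda^n+3\eta/32+\eta/2$, completing the induction. Finally, $2H\lambda^{n_0}\le\eta$. **q.e.d.**

**Lemma 7** *Consider a phase for $\sigma$. Let $d\ge0$, and let $\sigma'$ be any policy.*

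*a) If $z_j\le V^*_j+d$ for all $j$, then $x_i^*\le Q^*_{i\sigma(i)}+d$ for all $i$.*

*b) If $z_j\ge V_j^{\sigma'}-d$ whenever $\sigma(j)\ne\sigma'(j)$, then $x_i^*\ge Q^{\sigma'}_{i\sigma(i)}-d$ for all $i$.*

**Proof:** For (a), take $x_i=Q^*_{i\sigma(i)}+d$. Then $\max\{z_j,x_j\}\le V_j^*+d$, so $r+\beta P\max\{z,x\}\le x$. Iterating the monotone contraction gives $x^*\le x$. For (b), take $x_i=Q^{\sigma'}_{i\sigma(i)}-d$. Then $\max\{z_j,x_j\}\ge V_j^{\sigma'}-d$, and the inequalities are reversed. **q.e.d.**

Both schedules start at zero and have $F=A^S+A$ phases of $n_0$ iterations each. Take $\delta=\epsilon/(2HF)$, and apply Lemma 6 conditionally at the start of each phase. The event that its conclusion fails in some phase contributes at most $\epsilon/2$ to the expected error. It suffices to obtain error at most $\epsilon/2$ outside this event. Fix an optimal policy $\sigma^*$, which is used only in the analysis.

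For part (a), take $\eta=\epsilon/(4(S+2))$. The *depth* of a policy is the number of states where it does not use action 1. Run one phase for every policy, in order of decreasing depth. In the phase for $\sigma$, choose the fixed value of $(j,v)$, for $v\ne\sigma(j)$, as follows.

- If $\sigma(j)\ne1$, use the initial value zero.
- If $\sigma(j)=1$, use the value at the end of the phase for the policy obtained from $\sigma$ by changing its action at $j$ to $v$. That policy has greater depth, so its phase has already taken place.

Call $\sigma$ *consistent* if $\sigma(j)\in\{1,\sigma^*(j)\}$ for all $j$. We claim that a phase of depth $k$ leaves its pairs at most $2\eta(S-k+1)$ above their optimal Q-factors. If its policy is consistent, it also leaves them at most this far below.

Both claims follow by downward induction on $k$, using Lemmas 6 and 7. For the second, suppose that $\sigma$ is consistent and $\sigma(j)\ne\sigma^*(j)$. Then $\sigma(j)=1$, and changing this action to $\sigma^*(j)$ gives a consistent policy of depth $k+1$. Hence $z_j\ge V_j^*-2\eta(S-k)$, as Lemma 7(b) requires with $\sigma'=\sigma^*$.

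Let $R_{jv}$ be the value of $(j,v)$ at the end of the phase for the policy that uses $v$ at $j$ and 1 elsewhere. We have shown that

$$R_{jv}\le Q^*_{jv}+2\eta(S+1),\qquad R_{j\sigma^*(j)}\ge V^*_j-2\eta(S+1).$$

Finish with one phase for each of the $A$ constant policies, using $R$ for the fixed values. By Lemmas 6 and 7, the last iterate has error at most $2\eta(S+2)=\epsilon/2$. The number of samples is $FSn_0$. Since $L\le CS\log(SAH/\epsilon)$, this proves (a).

For part (b), take $\eta=\epsilon/(4F)$. Run one phase for every policy, in any order, and then one for each constant policy. Always use current information. The values of pairs outside a phase's policy are then automatically fixed during that phase.

By Lemmas 6 and 7(a), after $k$ phases every component is at most $2\eta k$ above its optimal value. In the phase for $\sigma^*$, the hypothesis of Lemma 7(b) with $\sigma'=\sigma^*$ is vacuous. Induction from that phase onward shows that, after phase $k$, both the pairs of $\sigma^*$ and the pairs just updated are at most $2\eta k$ below their optimal values. The last $A$ phases cover every pair, so the final error is at most $2\eta F=\epsilon/2$. Substituting in $N=FSn_0$ proves (b).

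## 6 Proof of Theorem 3

We use the following result of [AKY]. Given $CH^3\epsilon^{-2}\log(SAH/\delta)$ independent samples from each pair, an optimal policy $\hat\sigma$ of the empirical model satisfies $\|V^{\hat\sigma}-V^*\|_\infty\le\epsilon/4$ with probability at least $1-\delta$.

Take $\eta=\epsilon/16$ and $\delta=\epsilon/(2H(A+2))$. Start at zero, collect these samples with zero stepsizes, and compute $\hat\sigma$. Run a phase for $\hat\sigma$, and let $R$ be the table at its end. Then run a phase for each constant policy, using $R$ for the fixed values.

Apply Lemmas 6 and 7 with $\sigma'=\hat\sigma$. Except with probability $(A+2)\delta$, the last iterate lies componentwise between $Q^{\hat\sigma}-4\eta$ and $Q^*+4\eta$, and has error at most $\epsilon/2$. The exceptional event contributes at most $\epsilon/2$ to the expected error. The phases use $(A+1)Sn_0$ samples, which gives the stated bound.

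This schedule estimates the model on the side. Its only purpose is to show that the lower bound cannot extend to all the experience-driven schedules allowed in [T].

## 7 The Sample Complexity of Q-Learning

We need one more known result. By [LCC], synchronous Q-learning started at zero, with a suitable constant stepsize, has error at most $\epsilon$ with probability at least $1-\delta$ after $SAH^4\epsilon^{-2}$ samples, times a fixed power of $\log(SAH/(\epsilon\delta))$ and an absolute constant. Using accuracy $\epsilon/2$ and $\delta=\epsilon/(2H)$ gives an $\epsilon$-accurate open-loop schedule.

This matches Theorem 1 when $A^S\ge SAH$. In the other case, $S\le\log_2(SAH)$, so the factor $S^4$ in Theorem 2(a) is logarithmic. We have obtained the following.

**Theorem 4** *Let $S\ge1$, $A\ge2$, $H\ge H_0$, and $0<\epsilon\le1$. The least $N$ among $\epsilon$-accurate schedules satisfying Assumptions 1 and 2 is*

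$$\min\{A^S,SAH\}\,\frac{H^3}{\epsilon^2},$$

*up to absolute constants and a fixed power of $\log(SAH/\epsilon)$.*

For comparison, the exact solution of the empirical model has error at most $\epsilon$ with probability at least $1-\delta$ after $CSAH^3\epsilon^{-2}\log(SA/\delta)$ samples [AMK]. If $S\ge2+2\log_2H$, then $A^S\ge SAH$. In this range, the model-based method is faster in the worst case than every open-loop implementation of Q-learning by a factor of $H$, up to logarithms. For fixed $S$ and $A$, Theorem 2(b) shows that this factor disappears even without outdated information.

## 8 Concluding Remarks

We have determined, up to logarithmic factors, how much can be gained by planning the updates of discounted Q-learning in advance. We have not tried to optimize those factors. The lower bound concerns expected error. It therefore also covers guarantees with failure probability of order $\epsilon/H$, but we have not proved it for a fixed failure probability.

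Two other questions remain. Without outdated information, our upper bound contains $A^{3S}$ in place of $A^S$, and we do not know whether delays are necessary for the optimal order. It is also open whether a simple experience-driven schedule, which sees only the current table and the update counts, can attain the bound of Theorem 3.
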